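# Two Midpoint Inequalities Suffice for Private Euclidean Convex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Ganesh, Thakurta and Upadhyay (2022) showed that the stationary distribution of Langevin diffusion gives optimal excess population risk under $\varepsilon$-differential privacy for convex losses, and does so up to a factor $\log n$ for strongly convex losses. We give a short, self-contained proof. Its main step is one application of the midpoint Prékopa–Leindler inequality, whose few-line proof is included. No stochastic process, smoothing, log-Sobolev inequality or transport inequality is needed. For strongly convex losses, a single sample replaces iterated localization and removes the factor $\log n$. The same inequality also gives the optimal rates under $(\varepsilon,\delta)$-differential privacy.

## 1 Introduction

The exponential mechanism (McSherry & Talwar, 2007) is optimal for $\varepsilon$-differentially private empirical risk minimization (DP-ERM) with convex losses (Bassily et al., 2014). Private stochastic convex optimization (DP-SCO) also requires the output to generalize, and the generalization bound implied by privacy alone is too weak. The main theorem of Ganesh, Thakurta and Upadhyay (2022), henceforth GTU, resolves this. In the notation below, it gives $\varepsilon$-DP algorithms with excess population risk

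$$O\Big(\frac{LRp}{\varepsilon n}+\frac{LR}{\sqrt n}\Big)\qquad\text{and}\qquad O\Big(\frac{L^2p^2\log n}{m\varepsilon^2n^2}+\frac{L^2}{mn}\Big)$$

for convex and $m$-strongly convex losses respectively (their Theorems 1.3 and 1.4). This paper makes three contributions.

1. We prove the dimension-free stability of the exponential mechanism directly from its density. This gives the convex bound, for the same algorithm as in GTU.
2. We prove the strongly convex bound without the $\log n$, using one sample and no recursion.
3. We use the same lemmas to recover the $(\varepsilon,\delta)$-DP rates, and the guarantees GTU state for their iterated mechanism.

**Problem description:** Let $\mathcal C\subset\mathbb R^p$ be compact and convex with diameter $R>0$. After translating and passing to the affine hull, we may assume that $\mathcal C$ contains $0$ and has nonempty interior. Each loss $\ell(\cdot;d)$ is $L$-Lipschitz and $m$-strongly convex on $\mathcal C$ in the Euclidean norm, where $m=0$ means convex. Differentiability is not assumed. For $D=(d_1,\dots,d_n)$ and a data distribution $\mathcal D$, put $\mathcal L_D=\frac1n\sum_i\ell(\cdot;d_i)$ and $F=\mathbb E_{d\sim\mathcal D}\,\ell(\cdot;d)$, and define

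$$\mathsf{Risk}_{\mathsf{ERM}}(\theta)=\mathcal L_D(\theta)-\min_{\mathcal C}\mathcal L_D,\qquad \mathsf{Risk}_{\mathsf{SCO}}(\theta)=F(\theta)-\min_{\mathcal C}F .$$

Bounds on $\mathbb E\,\mathsf{Risk}_{\mathsf{ERM}}$ hold for each fixed $D$. Bounds on $\mathbb E\,\mathsf{Risk}_{\mathsf{SCO}}$ also average over $D\sim\mathcal D^n$.

**Gibbs distributions:** For continuous $U:\mathcal C\to\mathbb R$, write

$$Z(U)=\int_{\mathcal C}e^{-U},\qquad \pi_U=e^{-U}/Z(U),$$

and let $\mathbb E_U$ denote expectation under $\pi_U$. For smooth $U$, this is the stationary law of the Langevin diffusion (LD) $d\theta_t=-\nabla U(\theta_t)\,dt+\sqrt2\,dW_t$, reflected at the boundary of $\mathcal C$. The $\varepsilon$-DP algorithms of GTU are defined by exact samples from such laws, and so are all algorithms here. The diffusion plays no part in our proofs.

### 1.1 Results and Techniques: Conceptual Contributions

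**Two midpoints:** Taking the midpoint of a sample and the minimizer bounds the empirical risk. Taking the midpoint of two samples, one for each of two neighboring data sets, bounds both the generalization error and the privacy loss. Every entry of Table 1 follows from these two estimates.

**Comparing densities:** Excess risk is nonnegative. If an output density is at most a fixed combination of Gibbs densities, its risk is therefore at most the same combination of their risks. Our algorithm for strongly convex losses thus needs no stability analysis of its own.

| | Losses | $\varepsilon$-DP | $(\varepsilon,\delta)$-DP |
|---|---|---|---|
| ERM | convex | $\frac{LRp}{\varepsilon n}$ | $\frac{LR\sqrt{p\log(1/\delta)}}{\varepsilon n}$ |
| ERM | strongly convex | $\frac{L^2p^2}{m\varepsilon^2n^2}$ | $\frac{L^2p\log(1/\delta)}{m\varepsilon^2n^2}$ |
| SCO | convex | $\frac{LR}{\sqrt n}+\frac{LRp}{\varepsilon n}$ | $\frac{LR}{\sqrt n}+\frac{LR\sqrt{p\log(1/\delta)}}{\varepsilon n}$ |
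| SCO | strongly convex | $\frac{L^2}{mn}+\frac{L^2p^2}{m\varepsilon^2n^2}$ | $\frac{L^2}{mn}+\frac{L^2p\log(1/\delta)}{m\varepsilon^2n^2}$ |

Table 1: Expected excess risk of one Gibbs sample, up to absolute constants. The $\varepsilon$-DP bounds hold for all $\varepsilon>0$. The last column assumes $\varepsilon\le2\ln(1/\delta)$, as in GTU.

### 1.2 Results and Techniques: Technical Contributions

**An inequality for two Gibbs distributions (Appendix B):** If $U,V$ are $\kappa$-strongly convex, $U-V$ is $G$-Lipschitz and $h$ is $H$-Lipschitz, then

$$\mathbb E_U[e^{h}]\;\mathbb E_V[e^{-h}]\le\exp\big((H+G/2)^2/\kappa\big).$$

Choosing $h$ proportional to a loss gives stability. Choosing it proportional to $\ln(\pi_U/\pi_V)$ gives approximate privacy.

**Optimal DP-SCO under $\varepsilon$-DP (Appendix C):** We obtain the main theorem in the following form.

**Theorem 1.1** (Theorems C.3 and C.5). *For every $\varepsilon>0$, there is an $\varepsilon$-DP algorithm that outputs one sample $\theta^{\mathsf{priv}}$ from a Gibbs distribution and satisfies*

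$$\mathbb E\,\mathsf{Risk}_{\mathsf{SCO}}(\theta^{\mathsf{priv}})=O\Big(\frac{LRp}{\varepsilon n}+\frac{LR}{\sqrt n}\Big).$$

*If $m>0$, there is such an algorithm with*

$$\mathbb E\,\mathsf{Risk}_{\mathsf{SCO}}(\theta^{\mathsf{priv}})=O\Big(\frac{L^2p^2}{m\varepsilon^2n^2}+\frac{L^2}{mn}\Big).$$

Appendices A–C contain the complete proof.

**Further consequences (Appendices D and E):** Appendix D proves the last column of Table 1. GTU phrase their strongly convex results (Theorems 1.2 and 1.4) for an iterated exponential mechanism, so Appendix E proves those bounds for that mechanism too. Their results on finite diffusion times and on non-convex losses are separate statements, and we do not reprove them.

### 1.3 Related Works

**Comparison to GTU:** Their stability proof smooths the loss and invokes the contraction of projected gradient descent (Hardt et al., 2016). It then takes two limits, from gradient descent to the reflected diffusion and from the diffusion to its stationary law. Their strongly convex bound also uses a recursion on diameters and a concentration bound for the empirical minimizer. Theorem 1.1 needs none of these steps.

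**Comparison to Gopi et al. (2022; 2023):** These are the closest proofs that work directly with the Gibbs distribution. Gopi et al. (2022) obtain stability by combining a log-Sobolev inequality with a transport inequality. They obtain the last column of Table 1 using Gaussian isoperimetry, sharpening a privacy analysis of Minami et al. (2016). Gopi et al. (2023) extend these results to general norms through the localization lemma of convex geometry. Here one computation replaces these tools, at the price of worse privacy constants.

**Comparison to Asi et al. (2021) and Lowy (2026):** Both solve $\varepsilon$-DP SCO by multi-phase localization, which gives efficient algorithms and high-probability bounds. Asi et al. also analyze a single-sample mechanism scored by a gradient norm (see also Reimherr & Awan, 2019). For that mechanism they bound the empirical risk, with logarithmic losses. We are not aware of an earlier use of the score in Appendix C.2.

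**Sources of the techniques:** Deriving concentration from Prékopa–Leindler is an idea of Maurey (1991), extended by Bobkov & Ledoux (2000). Lemma B.2 adapts their argument to two different measures. Lemma B.1 is a version of a standard estimate (Kalai & Vempala, 2006; Bassily et al., 2014). Lemma C.4 adapts the usual sensitivity argument for strongly convex minimizers (Chaudhuri et al., 2011). The telescoping in Appendix E is familiar from localization analyses (Feldman et al., 2020). The proofs in Appendix A are classical.

### 1.4 Future Directions

Like those of GTU, our guarantees concern exact samples. The density in Appendix C.2 need not be log-concave, but it is dominated by a mixture of log-concave densities with total weight at most $8/7$. It would be interesting to turn this into a fast sampler that preserves pure privacy.

## A Notation and Preliminaries

**Convexity.** A function $U$ is $\kappa$-strongly convex if $U-\frac\kappa2\|\cdot\|^2$ is convex. If $\hat\theta$ minimizes such a function over a convex set, then for all $x,y$ in that set,

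$$U(x)+U(y)\ge2U\Big(\frac{x+y}2\Big)+\frac\kappa4\|x-y\|^2,\qquad U(x)-U(\hat\theta)\ge\frac\kappa2\|x-\hat\theta\|^2.\tag{1}$$

**Differential privacy.** Data sets $D,D'$ are *neighbors* if they differ in one entry. In that case $\mathcal L_D-\mathcal L_{D'}$ is $(2L/n)$-Lipschitz. An algorithm with output $\theta_D$ is $(\varepsilon,\delta)$-DP if $\Pr[\theta_D\in S]\le e^\varepsilon\Pr[\theta_{D'}\in S]+\delta$ for all neighbors and all measurable $S$. It is $\varepsilon$-DP if this holds with $\delta=0$.

**Fact A.1** (McSherry & Talwar, 2007). *If $\max(V-U)-\min(V-U)\le\varepsilon$ on $\mathcal C$, then $\pi_U\le e^\varepsilon\pi_V$.*

*Proof.* We have $\pi_U/\pi_V=e^{V-U}/\mathbb E_V[e^{V-U}]$. $\square$

**Stability.** An algorithm is *$\gamma$-uniformly stable* if $\mathbb E\,\ell(\theta_D;d)-\mathbb E\,\ell(\theta_{D'};d)\le\gamma$ for all neighbors $D,D'$ and all $d$.

**Fact A.2** (Bousquet & Elisseeff, 2002). *Such an algorithm satisfies $\mathbb E\,\mathsf{Risk}_{\mathsf{SCO}}\le\mathbb E\,\mathsf{Risk}_{\mathsf{ERM}}+\gamma$ when $D\sim\mathcal D^n$.*

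*Proof.* Let $D^i$ be $D$ with $d_i$ redrawn independently. Then $\mathbb EF(\theta_D)=\mathbb E\,\ell(\theta_{D^i};d_i)\le\mathbb E\,\ell(\theta_D;d_i)+\gamma$. Average over $i$ and use $\mathbb E\min\mathcal L_D\le\min F$. $\square$

**The midpoint Prékopa–Leindler inequality.**

**Fact A.3** (Prékopa, 1971; Leindler, 1972). *Let $f,g,w:\mathbb R^p\to[0,\infty)$ be bounded Borel functions with bounded support. If $f(x)g(y)\le w(\frac{x+y}2)^2$ for all $x,y$, then $\int f\int g\le(\int w)^2$.*

*Proof.* First let $p=1$. We may assume that neither $f$ nor $g$ vanishes identically, and rescale so that $\sup f=\sup g=1$. For $0<t<1$, take nonempty compact sets $A\subset\{f>t\}$ and $B\subset\{g>t\}$. The sets $(A+\min B)/2$ and $(\max A+B)/2$ lie in $\{w>t\}$ and share only one point. Taking the supremum of the Lebesgue measures of $A$ and $B$ gives

$$|\{w>t\}|\ge\tfrac12|\{f>t\}|+\tfrac12|\{g>t\}|.$$

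Integrating over $t\in(0,1)$ gives $\int w\ge\frac12(\int f+\int g)\ge(\int f\int g)^{1/2}$.

For $p>1$, integrate out the last coordinate. By the case $p=1$, the three resulting functions satisfy the hypothesis on $\mathbb R^{p-1}$, and induction applies. $\square$

## B Midpoint Inequalities for Gibbs Distributions

The first inequality comes from moving each point halfway to the minimizer.

**Lemma B.1.** *Let $U$ be continuous and convex on $\mathcal C$, with minimum value $0$. Then $Z(U/2)\le2^pZ(U)$. Consequently, $\mathbb E_U[e^{U/2}]\le2^p$ and $\mathbb E_U[U]\le2p$.*

*Proof.* Let $U(\hat\theta)=0$. The map $\theta\mapsto(\theta+\hat\theta)/2$ sends $\mathcal C$ into itself and has Jacobian $2^{-p}$. By convexity,

$$Z(U)\ge2^{-p}\int_{\mathcal C}e^{-U((\theta+\hat\theta)/2)}\,d\theta\ge2^{-p}Z(U/2).$$

Finally, $\mathbb E_U[e^{U/2}]=Z(U/2)/Z(U)$, and Jensen's inequality gives $\mathbb E_U[U]\le2p\ln2$. $\square$

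In the second inequality, strong convexity gains a quadratic in $\|x-y\|$ at the midpoint, while the Lipschitz terms lose only a linear amount.

**Lemma B.2.** *Let $U,V$ be continuous and $\kappa$-strongly convex on $\mathcal C$, with $\kappa>0$. If $U-V$ is $G$-Lipschitz and $h$ is $H$-Lipschitz, then*

$$\mathbb E_U[e^{h}]\;\mathbb E_V[e^{-h}]\le\exp\big((H+G/2)^2/\kappa\big).$$

*Proof.* Put $M=(U+V)/2$ and $\psi=h+(V-U)/2$, so that $U-h=M-\psi$ and $V+h=M+\psi$. The function $\psi$ is $K$-Lipschitz with $K=H+G/2$. For $x,y\in\mathcal C$ at distance $r$, (1) gives

$$(M-\psi)(x)+(M+\psi)(y)\ \ge\ 2M\Big(\frac{x+y}2\Big)+\frac\kappa4r^2-Kr\ \ge\ 2M\Big(\frac{x+y}2\Big)-\frac{K^2}\kappa .$$

Apply Fact A.3 to $e^{-(U-h)}$, $e^{-(V+h)}$ and $e^{K^2/(2\kappa)-M}$, each extended by zero outside $\mathcal C$. Together with Cauchy–Schwarz, this gives

$$Z(U-h)\,Z(V+h)\le e^{K^2/\kappa}Z(M)^2\le e^{K^2/\kappa}Z(U)\,Z(V).\qquad\square$$

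## C Uniform Stability and Optimal DP-SCO under $\varepsilon$-DP

### C.1 Bound for Convex Losses

For $\beta>0$ and $\lambda\ge0$, let $\Gamma_{\beta,\lambda}$ be the algorithm that samples from $\pi_{U_D}$, where

$$U_D=\beta\Big(\mathcal L_D+\frac\lambda2\|\cdot\|^2\Big).$$

If $m+\lambda>0$ and $D,D'$ are neighbors, Lemma B.2 applies to $U_D,U_{D'}$ with

$$\kappa=\beta(m+\lambda),\qquad G=2\beta L/n.\tag{2}$$

**Lemma C.1.** *The algorithm $\Gamma_{\beta,\lambda}$ is $(2\beta LR/n)$-DP and has $\mathbb E\,\mathsf{Risk}_{\mathsf{ERM}}\le2p/\beta+\lambda R^2/2$. If $m+\lambda>0$, it is $\frac{4L^2}{(m+\lambda)n}$-uniformly stable, and*

$$\mathbb E\,\mathsf{Risk}_{\mathsf{SCO}}\le\frac{2p}\beta+\frac{\lambda R^2}2+\frac{4L^2}{(m+\lambda)n}.$$

*Proof.* Privacy follows from Fact A.1. For the empirical risk, apply Lemma B.1 to $U_D-\min U_D$, and note that the regularizer takes values in $[0,\lambda R^2/2]$.

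For stability, take $h=\frac\beta n\ell(\cdot;d)$ in Lemma B.2, so that $H+G/2=2\beta L/n$. By Jensen's inequality,

$$\frac\beta n\Big(\mathbb E_{U_D}[\ell(\cdot;d)]-\mathbb E_{U_{D'}}[\ell(\cdot;d)]\Big)\le\frac{(2\beta L/n)^2}{\beta(m+\lambda)}.$$

Divide by $\beta/n$ and apply Fact A.2. $\square$

**Remark C.2.** The stability constant $2$ of GTU also follows, although we do not need it. Take $U=V$ in Lemma B.2, replace $h$ by $sh$, and let $s\to0$. This gives $\operatorname{Var}_U(h)\le H^2/\kappa$. Along the potentials $(1-t)U+tV$, the mean of $\ell(\cdot;d)$ has derivative $-\operatorname{Cov}(\ell(\cdot;d),V-U)$. By Cauchy–Schwarz and (2), its absolute value is at most $LG/\kappa=\frac{2L^2}{(m+\lambda)n}$.

**Theorem C.3.** *Let $\beta=\varepsilon n/(2LR)$. Then $\Gamma_{\beta,\lambda}$ is $\varepsilon$-DP. For $\lambda=0$, it has $\mathbb E\,\mathsf{Risk}_{\mathsf{ERM}}\le4LRp/(\varepsilon n)$. For $\lambda=L/(R\sqrt n)$, it has*

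$$\mathbb E\,\mathsf{Risk}_{\mathsf{SCO}}\le\frac{4LRp}{\varepsilon n}+\frac{9LR}{2\sqrt n}.$$

*Proof.* Substitute these values into Lemma C.1. $\square$

### C.2 Bound for Strongly Convex Losses

Let $m>0$, and write $u_D=\mathcal L_D-\min_{\mathcal C}\mathcal L_D$. The sensitivity of $u_D$ grows with the diameter, which is why earlier algorithms shrink the constraint set. The square root of $u_D$ does not have this problem.

**Lemma C.4.** *For neighbors $D,D'$, we have $\big|\sqrt{u_D}-\sqrt{u_{D'}}\big|\le\sqrt8\,L/(n\sqrt m)$ on $\mathcal C$.*

*Proof.* Fix $\theta$ and put $s=\sqrt{u_D(\theta)}$, $s'=\sqrt{u_{D'}(\theta)}$. By symmetry, assume $s>s'$. Let $\hat\theta$ minimize $\mathcal L_D$. The function $u_D-u_{D'}$ is $(2L/n)$-Lipschitz and is nonpositive at $\hat\theta$. Hence, by (1),

$$s(s-s')\le s^2-s'^2\le\frac{2L}n\|\theta-\hat\theta\|\le\frac{2L}n\sqrt{\frac2m}\;s.\qquad\square$$

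We therefore keep the usual potential near the minimizer, where most of the mass lies, and switch to a square root farther out.

---

**Algorithm 1** Exponential mechanism with a square-root tail

1. Set $\beta=\dfrac{m\varepsilon^2n^2}{1024L^2p}$. Let $\varphi(u)=u$ for $0\le u\le8p$, and $\varphi(u)=2\sqrt{8pu}-8p$ for $u>8p$.
2. Output $\theta^{\mathsf{priv}}\in\mathcal C$ with density proportional to $\exp\big(-\varphi(\beta u_D(\theta))\big)$.

---

**Theorem C.5.** *Algorithm 1 is $\varepsilon$-DP, and*

$$\mathbb E\,\mathsf{Risk}_{\mathsf{ERM}}\le\frac{4p}\beta=\frac{4096L^2p^2}{m\varepsilon^2n^2},\qquad\mathbb E\,\mathsf{Risk}_{\mathsf{SCO}}\le\frac{4p}\beta+\frac{5L^2}{mn}.$$

For the risk bounds, we dominate the output density by a geometric series of ordinary Gibbs densities, with weights that do not depend on the data.

*Proof.* The function $s\mapsto\varphi(s^2)$ has derivative $2\min\{s,\sqrt{8p}\}$ on $[0,\infty)$. By Lemma C.4,

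$$|\varphi(\beta u_D)-\varphi(\beta u_{D'})|\le2\sqrt{8p}\cdot\sqrt\beta\cdot\frac{\sqrt8\,L}{n\sqrt m}=\frac\varepsilon2 .$$

Fact A.1 now gives privacy.

Next, every $u\ge0$ satisfies $\varphi(u)\ge4pj+4^{-j}u$ for some integer $j\ge0$. If $u\le8p$, take $j=0$. Otherwise, choose $j\ge1$ with $4^{j-1}<u/(8p)\le4^j$. Then

$$\varphi(u)\ge\sqrt{8pu}\ge\max\{2^{j-1}\cdot8p,\ 2^{-j}u\}\ge\max\{8pj,\ 2\cdot4^{-j}u\}\ge4pj+4^{-j}u .$$

Put $U=\beta u_D$. Since $\varphi(u)\le u$, applying Lemma B.1 $2j$ times gives $Z(\varphi(U))\ge Z(U)\ge4^{-pj}Z(U/4^j)$. Using $4e^{-4}<1/8$, we conclude that

$$\pi_{\varphi(U)}\ \le\ \sum_{j\ge0}\frac{e^{-4pj}\,e^{-U/4^j}}{Z(\varphi(U))}\ \le\ \sum_{j\ge0}(4e^{-4})^{pj}\,\pi_{U/4^j}\ \le\ \sum_{j\ge0}8^{-j}\,\pi_{U/4^j}.$$

Here $\pi_{U/4^j}$ is the output density of $\Gamma_{\beta/4^j,\,0}$. Multiply by the nonnegative function $\mathsf{Risk}_{\mathsf{SCO}}$, integrate over $\theta$ and $D$, and apply Lemma C.1:

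$$\mathbb E\,\mathsf{Risk}_{\mathsf{SCO}}\le\sum_{j\ge0}8^{-j}\Big(\frac{2p\,4^j}\beta+\frac{4L^2}{mn}\Big)=\frac{4p}\beta+\frac{32L^2}{7mn}.$$

The same computation for fixed $D$, without the second term, bounds $\mathbb E\,\mathsf{Risk}_{\mathsf{ERM}}$. $\square$

This completes the proof of Theorem 1.1.

## D DP-ERM and DP-SCO under $(\varepsilon,\delta)$-DP

**Theorem D.1.** *Let $0<\delta<1$, $0<\varepsilon\le2\ln(1/\delta)$ and $m+\lambda>0$. Then $\Gamma_{\beta,\lambda}$ is $(\varepsilon,\delta)$-DP for*

$$\beta=\frac{(m+\lambda)\varepsilon^2n^2}{32L^2\ln(1/\delta)}.$$

*Suitable choices of $\lambda$ give the last column of Table 1.*

*Proof.* Let $U=U_D$ and $V=U_{D'}$ for neighbors $D,D'$. The privacy loss $\Lambda=\ln(\pi_U/\pi_V)$ is $G$-Lipschitz, and (2) gives $G^2/\kappa=\varepsilon^2/(8\ln(1/\delta))$.

Put $t=4\ln(1/\delta)/\varepsilon-\frac12>0$. Since $\mathbb E_V[e^\Lambda]=1$, Jensen's inequality gives $\mathbb E_V[e^{-t\Lambda}]\ge1$. By Markov's inequality and Lemma B.2 with $h=t\Lambda$,

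$$\pi_U(\Lambda>\varepsilon)\le\exp\Big(\big(t+\tfrac12\big)^2\frac{G^2}\kappa-t\varepsilon\Big)=\delta^2e^{\varepsilon/2}\le\delta .$$

Outside this event $\pi_U\le e^\varepsilon\pi_V$, which proves privacy.

Let $a=\sqrt{p\ln(1/\delta)}/(\varepsilon n)$, so that $2p/\beta=64L^2a^2/(m+\lambda)$. In Lemma C.1, take $\lambda=0$ for strongly convex losses, $\lambda=La/R$ for convex ERM, and $\lambda=L(a+n^{-1/2})/R$ for convex SCO. $\square$

## E The Iterated Exponential Mechanism

Algorithm 3 of GTU repeatedly samples from the exponential mechanism and intersects the constraint set with a ball around the sample. Unlike our Algorithm 1, it does not use the value $\min\mathcal L_D$, and it is private even without convexity. We analyze it with the following parameters, numbering the rounds backwards.

Let $m>0$ and $q=p+\ln n$. For $j\ge0$, set

$$\rho=\frac{2^{13}Lq}{m\varepsilon n},\qquad R_j=4^j\,2^{2^j}\rho,\qquad\beta_j=\frac{\varepsilon n}{2^{j+2}LR_j}.$$

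Let $k\ge0$ be the least integer with $R_k\ge R$, and put $\mathcal C_k=\mathcal C$. For $j=k,\dots,0$, draw $\theta_j\in\mathcal C_j$ with density proportional to $e^{-\beta_j\mathcal L_D}$. If $j\ge1$, set $\mathcal C_{j-1}=\mathcal C_j\cap B(\theta_j,R_{j-1}/2)$, where $B$ denotes a closed ball. The output is $\theta_0$. Since (1) implies $R\le4L/m$, the number of rounds grows at most doubly logarithmically in $\varepsilon n$, as in GTU.

**Theorem E.1.** *For every $\varepsilon>0$, this algorithm is $\varepsilon$-DP, and*

$$\mathbb E\,\mathsf{Risk}_{\mathsf{ERM}}=O\Big(\frac{L^2p(p+\log n)}{m\varepsilon^2n^2}\Big),\qquad\mathbb E\,\mathsf{Risk}_{\mathsf{SCO}}=O\Big(\frac{L^2p(p+\log n)}{m\varepsilon^2n^2}+\frac{L^2}{mn}\Big).$$

The set $\mathcal C_0$ depends on the data, so stability of the last round alone does not suffice. We again compare densities.

*Proof.* Each $\mathcal C_j$ is a convex body of diameter at most $R_j$. By Fact A.1, round $j$ is $2^{-j-1}\varepsilon$-DP given the earlier rounds. Multiplying the conditional densities proves privacy.

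Let $X_j=\mathcal L_D(\theta_j)-\min_{\mathcal C_j}\mathcal L_D$. Lemma B.1, applied on $\mathcal C_j$, gives $\mathbb E\,e^{\beta_jX_j/2}\le2^p$. Call round $j\ge1$ *bad* if $X_j>mR_{j-1}^2/32$. As $R_{j-1}^2=4^{j-2}\rho R_j$, this is equivalent to $\beta_jX_j>2^{j+2}q$. Hence

$$\Pr[\text{some round is bad}]\le\sum_{j\ge1}2^pe^{-2^{j+1}q}\le e^{-q}\le1/n .$$

If round $j$ is not bad, (1) places $\theta_j$ within $R_{j-1}/4$ of the minimizer over $\mathcal C_j$. Every point of $\mathcal C_j$ within $R_0/4$ of that minimizer then stays in $\mathcal C_{j-1}$.

*Population risk.* Let $\pi=\pi_{\beta_0u_D}$ on all of $\mathcal C$, and let $\hat\theta$ minimize $\mathcal L_D$ over $\mathcal C$. If no round is bad, then $\mathcal C_0\supset\mathcal C\cap B(\hat\theta,R_0/4)$. Outside this ball, $\beta_0u_D\ge\beta_0mR_0^2/32=128q$. Lemma B.1 therefore gives $\pi(\mathcal C_0)\ge1-2^pe^{-64q}\ge\frac12$, so the conditional density of $\theta_0$ is at most $2\pi$.

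By (1) and the Lipschitz condition, $\mathsf{Risk}_{\mathsf{SCO}}\le2L^2/m$ everywhere on $\mathcal C$. Lemma C.1 now gives

$$\mathbb E\,\mathsf{Risk}_{\mathsf{SCO}}\le2\Big(\frac{2p}{\beta_0}+\frac{4L^2}{mn}\Big)+\frac1n\cdot\frac{2L^2}m .$$

*Empirical risk.* Passing from $\mathcal C_j$ to $\mathcal C_{j-1}$ raises the minimum of $\mathcal L_D$ only in a bad round. It then raises it by at most $X_j$, because $\theta_j\in\mathcal C_{j-1}$. Using $x\,\mathbf 1\{x>t\}\le4e^{x/2-t/4}$, we get

$$\mathbb E\,\mathsf{Risk}_{\mathsf{ERM}}\le\mathbb EX_0+\sum_{j=1}^k\frac4{\beta_j}\,2^pe^{-2^jq}\le\frac{2p}{\beta_0}+\frac4{\beta_0}\sum_{j\ge1}8^j\Big(\frac2e\Big)^{2^j}=O\Big(\frac p{\beta_0}\Big).$$

The second inequality uses $2^pe^{-2^jq}\le2e^{-2^j}$ and $\beta_0/\beta_j=8^j\,2^{2^j-1}$. Since $1/\beta_0=2^{16}L^2q/(m\varepsilon^2n^2)$, both bounds follow. $\square$
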